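# Equal Voice Explores: Near-Tight Regret for Sincere Voting in Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Procedural fairness gives each of $N$ agents an equal share of the probability with which $K$ arms are pulled. The algorithm proposed for learning it forces exploration, and so overrules the agents whose voice it protects. We study a procedure that never overrules them: after one pull of each arm, every agent votes for the arm with her best sample mean, and a random ballot decides. Suppose the noise mixes an arbitrarily correlated sub-Gaussian shock, of variance weight $\rho\in(0,1)$, with private Gaussian noise, of weight $1-\rho$. For $K\le\min\{N,T\}$, we show that the gap-weighted procedural regret over $T$ rounds, in the worst case over all preferences, is

$$\tilde\Theta\Big(\sqrt{KT}+T\big(K/\min\{N,T\}\big)^{\kappa}\Big),\qquad \kappa=\min\{1,(1-\rho)/\rho\}.$$

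Up to logarithms, this is optimal among algorithms that respect unanimity whenever $\rho\le 2/3$ or $N\le T$. If $\rho\le2/3$ and $N$ is large enough, it is optimal among all algorithms, and the constant $2/3$ is sharp. We also give upper bounds for bounded rewards. In contrast, greedily maximizing estimated utilitarian, Nash, egalitarian or generalized Gini welfare has linear regret for every $N$, on an instance where all agents have identical preferences.

## 1 Introduction

Mill defended dissent on the ground that a majority can be wrong, and that a society which silences its minorities loses the means of finding out. On this view, giving people a voice does two jobs. It treats them as equals, and it corrects collective mistakes.

Caiata, Blair and Larson [6] formalized the first job for multi-agent multi-armed bandits (MA-MABs). They call a policy procedurally fair if it splits into $N$ equal shares, each spent on one agent's favourite arms. They prove that this can conflict with welfare, and they give a learning algorithm. That algorithm keeps pulling uniformly random arms, including arms that every agent currently rejects. It reaches a fair policy through a process that sets the agents' judgments aside.

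This paper asks whether equal voice can do the second job as well. There is reason for doubt, since a single learner who always follows her sample means has linear regret [4]. A group differs because its members experience the same decision differently. After a good arm has had a bad trial, a minority may still favour it. Equal voice keeps trying the arm in proportion to that minority.

We show that this is enough for near-optimal learning, with no assumption on the preferences. Our contributions are:

- **The regret of sincere equal voice.** In the Gaussian shock model of the abstract, we determine its worst-case regret up to logarithms, jointly in $N$, $K$ and $T$, for every fixed $\rho$ and all $K\le\min\{N,T\}$ (Theorems 2 and 4). The upper bound protects any sincere coalition, however the other agents vote.
- **Optimality.** If $\rho\le2/3$ or $N\le T$, no algorithm that respects unanimity improves on this rate by more than logarithms. If $\rho\le1/2$ and $N\ge\sqrt{KT}$, or $\rho\le2/3$ and $N\ge T$, no algorithm at all does (Corollary 2).
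- **Bounded rewards.** For rewards in $[0,1]$ that are independent across agents, the regret is $O(\sqrt{KT\log(KT)}+KT/N)$ (Theorem 1). The main upper bound also extends to correlated bounded rewards, given variances bounded below and polylogarithmically many initial pulls per arm (Corollary 1).
- **A separation on outcomes.** Without added exploration, all five outcome objectives considered in [6] can have linear regret for every $N$. On the same instance, equal voice beats the four welfare objectives by their own measures when $N=T$ is large (Theorem 3).

**Related Work**

The procedure we study is repeated random dictatorship [11], which Saunders [18] defends on grounds of political equality. Strulovici [19] shows that far-sighted voters experiment too little in a two-armed model. Dietrich and List [8] show that shared evidence undermines Condorcet's jury theorem. Our shocks play the role of shared evidence.

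Greedy bandit algorithms succeed when contexts are diverse or smoothed [5, 15]. The closest algorithm to ours is that of Ann and Oh [2], which acts greedily for a random or rotating objective after an exploration phase. Their analysis needs objectives that span the feature space and an arm nearly aligned with each objective. We allow every matrix of means, and exploration comes from the noise. Hedden and Raghavan [12] study the exploration gained when greedy decision-makers rely on independent assessments.

When preferences coincide, the agents resemble the models of ensemble sampling [14, 17] or the batches of Cassel, Levy and Mansour [7]. There, every member estimates the same means, and a designer chooses how the members differ. Here neither is true. Fan and Glynn [9] show that understating the variance gives Thompson sampling polynomial regret, and our exponent $\kappa$ has the same origin. We also borrow the idea of waiting for an optimistic estimate from Agrawal and Goyal [1].

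Finally, ballots cast by upper confidence bounds give regret $\tilde O(\sqrt{KT})$, as in contextual bandits with cross-learning [3]. Optimism also learns Nash welfare [13]. Both methods can pull arms that are worse by every agent's estimate.

## 2 Multi-Agent Multi-Armed Bandits

There are $N\ge2$ agents and $K\ge2$ arms. A pull of arm $k$ gives each agent $i$ a reward $r_{ik}$ with mean $\mu_{ik}\in[0,1]$. Reward vectors are independent across pulls and identically distributed for each arm. Write $\mu_i^*=\max_k\mu_{ik}$ and $\Delta_{ik}=\mu_i^*-\mu_{ik}$. Arm $k$ is a *favourite* of agent $i$ if $\Delta_{ik}=0$. We fix one favourite $k_i$ for each agent.

Unless stated otherwise, each arm is pulled once before round 1. In round $t\in[T]$, an algorithm chooses a policy $P_t=(p_1^t,\dots,p_K^t)$ and draws an arm from it. Let $n_k^t$ be the number of samples of arm $k$ before round $t$, and let $\hat\mu^t_{ik}$ be the sample means.

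If all agents receive identical rewards, the group is effectively a single learner. We therefore measure how much of the noise is shared.

**Definition 1 (Gaussian shock model).** An instance has *shock level* $\rho\in(0,1)$ if

$$r_{ik}=\mu_{ik}+\sigma_{ik}\big(\sqrt\rho\,c_{ik}+\sqrt{1-\rho}\,\eta_{ik}\big),\qquad \sigma_{ik}\in[0,1].$$

The $\eta_{ik}$ are independent standard normals. The *shock* $(c_{1k},\dots,c_{Nk})$ is independent of them, and may have any joint law such that $\mathbb E e^{zc_{ik}}\le e^{z^2/2}$ for all real $z$.

For example, one standard normal shock shared by everyone gives pairwise noise correlation $\rho$.

Throughout, $\kappa=\min\{1,(1-\rho)/\rho\}$. Constants may depend on $\rho$, and a tilde hides powers of $\ln(NKT)$. We write $z^\pm=\max\{\pm z,0\}$ and use the normal tail bounds

$$\frac{e^{-y^2/2}}{3(1+y)}\le\bar\Phi(y)\le e^{-y^2/2}\qquad(y\ge0).\tag{1}$$

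## 3 Procedural Fairness During Learning

An *attribution* of a policy $P$ is a matrix $y\ge0$ with $\sum_ky_{ik}=1/N$ and $\sum_iy_{ik}=p_k$. Following [6], $P$ is *procedurally fair* if some attribution uses only favourite arms. Its score $\mathrm{PF}(\mu,P)$ is the largest mass that an attribution can place on favourites.

**Definition 2 (Procedural regret).** Minimizing over attributions of $P$, let

$$\ell(P)=\min_y\sum_{i,k}y_{ik}\Delta_{ik},\qquad R(T)=\mathbb E\sum_{t=1}^T\ell(P_t).$$

The loss $\ell$ vanishes exactly on procedurally fair policies. If $\Delta_{\min}$ is the smallest positive gap, then $1-\mathrm{PF}(\mu,P)\le\ell(P)/\Delta_{\min}$, so our upper bounds also control the score. When all agents have the same means, $R(T)$ is the ordinary regret of every agent. This measure differs from the count of mismatch rounds in [6]. Weighting by gaps is what allows bounds that hold uniformly over preferences.

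We compare algorithms that satisfy a weak requirement on the learning process itself.

**Definition 3 (Respect for unanimity).** An algorithm *respects unanimity* if $p_k^t=0$ whenever some arm $j$ has $\hat\mu^t_{ij}>\hat\mu^t_{ik}$ for every agent $i$.

### 3.1 Illustrative Example

The following heuristic explains the exponents and is not used in the proofs. Let $\rho\ge1/2$. Suppose a risky arm is better for everyone than a safe arm, but its first trial has common shock $-z$. This has probability about $e^{-z^2/2}$, and leaves a fraction of about $e^{-z^2/(2\kappa)}$ voting for the risky arm. Its vote share therefore falls below $u$ with probability about $u^\kappa$.

Below $1/N$ the arm has no supporter, and below $1/T$ it is unlikely to be retried in time. This suggests regret $T\min\{N,T\}^{-\kappa}$. For large $N$, that is at most $\sqrt T$ exactly when $\rho\le2/3$.

With many arms and different preferences, the heuristic is incomplete. The few agents who remain optimistic about their favourite might all be voting for other arms that they overestimate even more. Controlling this is the main work of the proof.

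## 4 Learning by Equal Voice

### 4.1 Learning Algorithm

**Algorithm 1 (Sincere equal voice).** In each round $t$:

1. Each agent $i$ casts a ballot $v_i^t\in\arg\max_k\hat\mu_{ik}^t$.
2. Arm $k$ is pulled with probability $p_k^t=|\{i:v_i^t=k\}|/N$.

The algorithm has no parameters, and agents need not reveal their rewards. It respects unanimity, and each $P_t$ is exactly procedurally fair for the current estimates.

Ties may be broken arbitrarily. Our upper bounds also hold if ballots are split among tied arms, as the Nash rule of [6] would split them. Indeed, drawing each ballot from its split preserves the law of the pulls, and $\ell$ is convex.

We analyze a *sincere coalition* $S$ of size $\alpha N>0$. Its members follow step 1, while the others cast arbitrary ballots depending on the past. Define

$$R_S(T)=\mathbb E\sum_{t=1}^T\frac1N\sum_{i\in S}\Delta_{i,v_i^t}.$$

Ballots give an attribution, so Algorithm 1 has $R(T)\le R_{[N]}(T)$.

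Draw each arm's shocks and rewards in advance, and call these sequences the *tapes*. Let $\xi_{ik}(n)$ be the error of agent $i$'s mean of the first $n$ samples of arm $k$, and put $\xi_{ik}^t=\xi_{ik}(n_k^t)$. Sincerity gives

$$0\le\Delta_{i,v_i^t}\le\xi^t_{i,v_i^t}-\xi^t_{i,k_i}\qquad(i\in S).\tag{2}$$

Our first lemma says that ballots for poorly sampled arms cannot persist.

**Lemma 1.** For every arm $k$ and function $h\ge0$,

$$\mathbb E\Big[\sum_tp_k^t\,h(n_k^t)\,\Big|\,\text{tapes}\Big]\le\sum_{n\ge1}h(n).$$

Consequently, $\mathbb E\sum_t\frac1N\sum_{i\in S}(n^t_{v_i^t})^{-1/2}\le3\sqrt{\alpha KT}$.

*Proof.* Given the tapes, the past and the current ballots, arm $k$ is pulled with probability $p_k^t$. It is pulled at most once at each count, which proves the first claim. For the second, put $b=\alpha T/K$ and use $n^{-1/2}\le b^{-1/2}+n^{-1/2}\mathbf 1\{n\le b\}$. The expectation is at most $\alpha T/\sqrt b+2K\sqrt b=3\sqrt{\alpha KT}$. ∎

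### 4.2 Regret Analysis for Independent Rewards

Without shocks, the pessimism of some agents can be charged to the optimism of others.

**Theorem 1.** Suppose rewards lie in $[0,1]$ and are independent across the members of a sincere coalition $S$. Then

$$R_S(T)\le6\sqrt{\alpha KT\ln(KT)}+\frac{3KT}{N}+1.$$

*Proof.* Let $G_k=\{i\in S:k_i=k\}$. Using a product familiar from betting arguments [20], define

$$Q_k(n)=\prod_{i\in G_k}\big(1-\xi_{ik}(n)/2\big),\qquad Z_k=\max_{n\le T}\,(\ln Q_k(n))^+.$$

Sample means are reverse martingales in $n$, and the factors are independent processes. Hence $Q_k$ is a positive reverse martingale with mean 1. Doob's inequality gives $\Pr(Z_k>z)\le e^{-z}$, so $\mathbb EZ_k\le1$.

By concavity, $\ln(1-z/2)\ge z^-\ln(3/2)-z^+\ln2$ on $[-1,1]$. Therefore, in every round,

$$\sum_{i\in G_k}(\xi^t_{ik})^-\le2\sum_{i\in G_k}(\xi^t_{ik})^++3Z_k.$$

By (2), $(\xi^t_{i,k_i})^+\le(\xi^t_{i,v_i^t})^+$. Summing (2) over $S$ now gives

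$$\sum_{i\in S}\Delta_{i,v_i^t}\le2\sum_{i\in S}(\xi^t_{i,v_i^t})^++3\sum_kZ_k.$$

For each agent, Hoeffding's inequality gives $\xi_{ik}(n)\le\sqrt{\ln(KT)/n}$ for all $k$ and $n\le T$, except with probability $1/(KT)$. Errors never exceed 1. Divide by $N$, sum over rounds and apply Lemma 1. ∎

Up to the logarithm, the first term is the minimax regret of a single learner who is given the coalition's $\alpha T$ rounds.

### 4.3 Regret Analysis under Shared Shocks

A shock can make almost all supporters of an arm pessimistic together, so the previous argument fails. We proceed in three stages. We bound how rare optimism can be, prove a concentration inequality for unions of sets, and use both to show that favourite arms keep being sampled.

We may assume $\rho\ge1/2$. If $\rho<1/2$, split each Gaussian term into two independent parts and move one into the shock. This writes the same instance at level $1/2$ and leaves $\kappa=1$. Put

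$$L=20\ln(NKT),\qquad B=\sqrt{KT}+T\big(K/\min\{N,T\}\big)^\kappa.$$

Let $\mathcal E$ be the event that, for all $i,k$ and $1\le m\le m'\le T$,

$$|\xi_{ik}(m)|\le\sigma_{ik}\sqrt{L/m},\qquad|\xi_{ik}(m)-\xi_{ik}(m')|\le\sigma_{ik}\sqrt{L(1/m-1/m')}.\tag{3}$$

These two variables are sub-Gaussian with variance proxies $\sigma_{ik}^2/m$ and $\sigma_{ik}^2(1/m-1/m')$. A union bound gives $\Pr(\mathcal E^c)\le1/T$.

The first stage concerns the chance that an agent is optimistic once the shocks are fixed.

**Lemma 2 (Survival of optimism).** Fix $i,k,n$ with $\sigma_{ik}>0$, and let

$$q=\Pr\big(\xi_{ik}(n)\ge8\sigma_{ik}/\sqrt{nL}\ \big|\ \text{shocks}\big).$$

Then $\Pr(q\le u)=O(\sqrt L\,u^\kappa)$ uniformly for $u\ge1/(NT)$.

*Proof.* Write $\sqrt n\,\xi_{ik}(n)/\sigma_{ik}=\sqrt\rho\,\bar c+\sqrt{1-\rho}\,\bar\eta$, where $\bar\eta$ is standard normal and independent of the shocks. The variable $Z=\bar c^{\,-}$ satisfies $\Pr(Z\ge z)\le e^{-z^2/2}$, and

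$$q\ge\bar\Phi\big(Z/\sqrt\kappa+O(L^{-1/2})\big).\tag{4}$$

When $Z\le\sqrt L$, (1) gives $q\ge cL^{-1/2}e^{-Z^2/(2\kappa)}$ for a constant $c>0$. Thus $q\le u$ requires either $Z>\sqrt L$ or $e^{-Z^2/2}\le(u\sqrt L/c)^\kappa$. These events have total probability at most $e^{-L/2}+(u\sqrt L/c)^\kappa$. ∎

Next we show that a small union of prescribed sets cannot capture much random weight, even if the union is chosen after the weights are seen. A direct union bound would lose a term proportional to the number of sets times the largest weight. We avoid that loss by first removing a subfamily of maximum deficiency, as in proofs of Hall's theorem.

**Lemma 3 (Weights of unions).** Fix $A_1,\dots,A_M\subseteq[N]$ with $M\le e^L$, and fix $x,\lambda>0$. Let $Y_1,\dots,Y_N\in[0,1/x]$ be independent with means at most 1, and write $Y(A)=\sum_{i\in A}Y_i$. There is a deterministic set $A_0$ with $|A_0|\le\lambda M$ such that, with probability at least $1-2Me^{-L}$, every union $V$ of some of $A_1,\dots,A_M$ satisfies

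$$Y(V)\le Y(A_0)+\Big(2+\frac L{x\lambda}\Big)|V|.$$

*Proof.* For $U\subseteq[M]$, let $A(U)=\bigcup_{j\in U}A_j$. Choose $U_0$ to minimize $|A(U)|-\lambda|U|$, and put $A_0=A(U_0)$. Comparison with the empty family gives $|A_0|\le\lambda M$. Comparison with $U_0\cup U$ gives $|A(U)|\ge\lambda|U|$ whenever $U$ is disjoint from $U_0$.

Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb Ee^{xY(A)}\le e^{2x|A|}$. Hence

$$\Pr\big(Y(A(U))>2|A(U)|+L|U|/x\big)\le e^{-L|U|}.$$

Over nonempty $U$, these probabilities sum to at most $(1+e^{-L})^M-1\le2Me^{-L}$. Suppose none of these events occurs. Given $V=A(U')$, take $U=U'\setminus U_0$. Then $Y(V)\le Y(A_0)+Y(A(U))$ and $\lambda|U|\le|A(U)|\le|V|$, which proves the claim. ∎

We can now bound the time that favourite arms spend near any one sample count.

**Lemma 4 (Favourite arms advance).** Fix $\sigma\in(0,1]$ and an integer $n\in[T]$. Let

$$G_k=\{i\in S:k_i=k,\ \sigma/2<\sigma_{ik}\le\sigma\},\qquad\alpha_k=|G_k|/N.$$

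Call $k$ *active* in round $t$ if $n\le n_k^t\le n(1+L^{-2})$, and let $X=\sum_t\sum_{k\text{ active}}\alpha_k$. Then $(\sigma/\sqrt n)\,\mathbb EX=O(L^3B)$.

*Proof.* Discard empty groups, and put

$$s=\sigma/\sqrt n,\qquad\epsilon=s/\sqrt L,\qquad\theta=B/(sT),\qquad x=\theta^{1/\kappa}.$$

We must show that $\mathbb EX=O(L^3\theta T)$. Since $X\le T$, assume $\theta<1$. We will use

$$\frac K{s^2T}\le\theta^2,\qquad\Big(\frac KN\Big)^\kappa\le\theta,\qquad\frac K{sN}\le x,\qquad\Big(\frac{Kn}T\Big)^\kappa\le\theta.\tag{5}$$

The first three follow from the definition of $B$ and from $s,\kappa\le1$. For the last, note that $n\le s^{-2}$. If $\kappa\ge1/2$, its left side is at most $\theta^{2\kappa}\le\theta$. Otherwise it is at most $s^{-1}(K/T)^\kappa\le\theta$. Concavity also gives $\sum_k\alpha_k^{1-\kappa}\le K^\kappa$.

**Step 1: groups with too few optimists.** For $i\in G_k$, let $q_i$ be the conditional probability in Lemma 2. Let $w_k$ be a median of these numbers, so that at least half are at least $w_k$ and at least half are at most $w_k$. Applying Markov's inequality to $|\{i\in G_k:q_i\le u\}|$ gives

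$$\Pr(w_k\le u)=O(\sqrt L\,u^\kappa)\qquad(u\ge1/(NT)).\tag{6}$$

Call group $k$ *weak* if $w_k<\max\{x,16L/|G_k|\}$, and *strong* otherwise. By (5) and (6), the expected contribution of weak groups to $X$ is at most

$$O(L^{3/2})\,T\sum_k\alpha_k\big(x^\kappa+(\alpha_kN)^{-\kappa}\big)=O(L^{3/2}\theta T).$$

**Step 2: groups whose arm receives ballots.** Call an active strong group *moving* in round $t$ if $p_k^t\ge w_k\alpha_k/8$, and *stalled* otherwise.

Arm $k$ is active at no more than $n$ counts, and $w_k$ is determined by the tapes. By Lemma 1, the expected number of its moving rounds given the tapes is at most $T\min\{1,u_k/w_k\}$, where $u_k=8n/(\alpha_kT)\ge1/T$. If $u_k<1$, then (6) gives

$$\mathbb E\min\{1,u_k/w_k\}\le u_k+\int_{u_k}^1\Pr(w_k\le u_k/z)\,dz=O(L^{3/2}u_k^\kappa).$$

The final bound is trivial if $u_k\ge1$. By (5), moving groups therefore contribute at most

$$O(L^{3/2})\,T\sum_k\alpha_ku_k^\kappa=O\big(L^{3/2}T(Kn/T)^\kappa\big)=O(L^{3/2}\theta T).$$

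**Step 3: marking optimists.** Consider an agent $i$ in a strong group $G_k$ with $q_i\ge w_k$. *Mark* her if $\xi_{ik}(n)\ge8\sigma_{ik}/\sqrt{nL}$ and an auxiliary coin of bias $w_k/q_i$ succeeds. Put $Y_i=1/w_k$ for marked agents and $Y_i=0$ for all others.

Let $\mathcal H$ be generated by all shocks and by the rewards of all pairs $(i,j)$ with $j\ne k_i$. Given the shocks, the reward sequences of distinct pairs are independent. Thus, given $\mathcal H$, eligible agents are marked independently, with probability $w_k$ in group $k$. The $Y_i$ are then independent, lie in $[0,1/x]$, and have means at most 1.

The conditional mean number of marks in a strong group is at least $w_k|G_k|/2\ge8L$. By a Chernoff bound, every strong group has at least $w_k|G_k|/4$ marked members, except with probability $Ke^{-L}$.

A marked agent has $\xi_{ik}(n)\ge4\epsilon$. On $\mathcal E$, her estimate moves by at most $\epsilon$ while $k$ is active, so

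$$\hat\mu^t_{ik}\ge\mu_i^*+3\epsilon\quad\text{whenever $k$ is active.}\tag{7}$$

**Step 4: agents drawn to other arms.** Let $D=L/\epsilon^2=L^2/s^2$. Partition the counts $m\in[T]$ into *windows* according to the value of $\lfloor D/m\rfloor$. There are at most $2\sqrt D+1\le3L/s$ windows, as one sees by treating $m\le\sqrt D$ and $m>\sqrt D$ separately. On $\mathcal E$, (3) shows that any estimate varies by at most $\epsilon$ within a window.

Fix a count $m_W$ in each window $W$. For each arm $j$, define the $\mathcal H$-measurable set

$$A_{j,W}=\{i\in S:k_i\ne j,\ \mu_{ij}+\xi_{ij}(m_W)\ge\mu_i^*+2\epsilon\}.$$

By (5), the number $M$ of these sets satisfies $M\le3KL/s\le3LxN$. Also $M\le KT$. Let $V_t$ be the union, over arms $j$, of the set $A_{j,W}$ whose window contains $n_j^t$.

On $\mathcal E$, every member of $V_t$ currently estimates some arm at $\mu_i^*+\epsilon$ or more. She therefore votes for an arm that she overestimates by at least $\epsilon$. By (3), that arm has at most $D$ samples. Lemma 1 and (5) give

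$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t\frac{|V_t|}N\Big]\le KD\le L^2\theta^2T.\tag{8}$$

**Step 5: stalled groups.** Given $\mathcal H$, apply Lemma 3 to the sets $A_{j,W}$ with $\lambda=\theta/x$. The resulting set $A_0$ is $\mathcal H$-measurable, so $\mathbb EY(A_0)\le\lambda M\le3L\theta N$. Suppose that the conclusion of Lemma 3, the event $\mathcal E$ and the Chernoff event of Step 3 all hold.

A stalled group has at least $w_k|G_k|/4$ marked members, while its arm receives fewer than $w_k|G_k|/8$ ballots. At least $w_k|G_k|/8$ marked members therefore vote for other arms. By (7), each of them estimates her chosen arm at $\mu_i^*+3\epsilon$ or more, so she lies in $V_t$. Each has weight $1/w_k$. Hence

$$\sum_{k\text{ stalled}}\alpha_k\le\frac{8Y(V_t)}N\le\frac{8Y(A_0)}N+8\Big(2+\frac L\theta\Big)\frac{|V_t|}N.$$

Summing over rounds and using (8) bounds the expected contribution by $O(L^3\theta T)$. The three events fail with total probability $O(1/T)$, which adds $O(1)$. Since $\theta T=B/s\ge1$, the lemma follows. ∎

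Summing over noise levels and sample counts gives the main upper bound.

**Theorem 2.** Fix $\rho\in(0,1)$. In every instance of shock level $\rho$, every sincere coalition $S$ satisfies

$$R_S(T)=O\left(\ln^8(NKT)\left[\sqrt{KT}+T\Big(\frac K{\min\{N,T\}}\Big)^\kappa\right]\right).$$

In particular, this bounds the procedural regret of Algorithm 1.

*Proof.* The event $\mathcal E^c$ contributes at most 1. On $\mathcal E$, (2) gives

$$\Delta_{i,v_i^t}\le\sqrt{L/n^t_{v_i^t}}+\sigma_{i,k_i}\sqrt{L/n^t_{k_i}}.$$

By Lemma 1, the first term contributes at most $3\sqrt{LKT}$. In the second term, agents with $\sigma_{i,k_i}\le T^{-1/2}$ contribute at most $\sqrt{LT}$.

Divide the remaining agents into $O(L)$ dyadic classes by $\sigma_{i,k_i}$. Cover $[T]$ by $O(L^3)$ intervals $[n,n(1+L^{-2})]$ with integer left endpoints. By Lemma 4, each pair of a class and an interval contributes $O(L^{7/2}B)$. The total is $O(L^{15/2}B)$. ∎

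Normality was used only in Lemma 2. After a short initialization, a moderate deviation theorem can replace it.

**Corollary 1 (Correlated bounded rewards).** Fix $\rho\in(0,1)$ and $v_0>0$. Suppose rewards lie in $[0,1]$ and are independent across agents given a shock $\omega$ drawn with each pull. Suppose also that

$$\mathrm{Var}(r_{ik})\ge v_0,\qquad\mathrm{Var}\big(\mathbb E[r_{ik}\mid\omega]\big)\le\rho\,\mathrm{Var}(r_{ik})\qquad\text{for all }i,k.$$

If each arm is first pulled $n_0=\lceil CL^3\rceil$ times, for a large enough $C=C(\rho,v_0)$, then the bound of Theorem 2 holds with a constant depending on $\rho$ and $v_0$.

*Proof.* Assume $\rho\ge1/2$ without loss of generality. If $n_0>T$, the bound is trivial. Otherwise all counts lie in $[n_0,2T]$. Take $\sigma_{ik}=1$. Hoeffding's inequality gives (3) on this range, and the conditional independence in Step 3 holds by assumption. It remains to prove Lemma 2 for $n\ge n_0$.

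Let $v=\mathrm{Var}(r_{ik})$. Write $n\xi_{ik}(n)=H_1+H_2$, where $H_1$ is its conditional mean given the shocks. Let $\tau^2$ be the conditional variance of $H_2$, and put $Z=H_1^-/\sqrt{\rho vn}$. For large $C$, Bernstein's inequality gives $\Pr(Z\ge z)\le2e^{-z^2/2}$ for $0\le z\le\sqrt L$. Hoeffding's inequality gives $\tau^2\ge(1-1/L)(1-\rho)vn$, except with probability $e^{-L}$.

We use the Cramér–Feller theorem [10] in the following form. There are absolute constants $c,\tau_0>0$ such that a sum of independent centred variables in $[-1,1]$, with total variance $\tau^2\ge\tau_0^2$, exceeds $y\tau$ with probability at least $c\bar\Phi(y)$ for $0\le y\le\tau^{1/3}$.

Apply it to $H_2$, given the shocks, with $y=(H_1^-+8\sqrt{n/L})/\tau$. If $Z\le\sqrt L$ and the variance bound holds, then $y\le Z/\sqrt\kappa+O(L^{-1/2})$, which is at most $\tau^{1/3}$ for large $C$. Thus (4) holds up to the factor $c$, and the rest of the proof of Lemma 2 applies. ∎

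## 5 Comparison with Outcome-Based Objectives

We now give outcome-based objectives the same estimates and no added exploration. The *plug-in rule* for a welfare function $W$ chooses a policy $P$ that maximizes $W(\hat\mu^tP)$. We require only that

$$W(u)<W(\tfrac12,\dots,\tfrac12)\quad\text{whenever}\quad\tfrac1N\textstyle\sum_iu_i<\tfrac12.\tag{9}$$

Utilitarian and egalitarian welfare clearly satisfy (9). Generalized Gini welfare does so by Chebyshev's sum inequality, and Nash welfare $\prod_iu_i^+$ by the AM–GM inequality.

We also consider voting rules with a *quorum* $b\in(0,1/2]$, which never pull an arm whose share of sincere ballots is below $b$. Majority rule is one example.

**Theorem 3.** For each $\rho\in(0,1)$ and $N$, there is a two-armed instance of shock level $\rho$, with identical means for all agents, on which the following have regret at least $cT$:

1. every plug-in rule satisfying (9);
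2. the rule that minimizes the variance of estimated utilities across agents;
3. every voting rule with quorum $b$.

The constant $c>0$ depends only on $\rho$ and, in case 3, on $b$. On the same instance, Algorithm 1 has regret $\tilde O(\sqrt T+T\min\{N,T\}^{-\kappa})$.

*Proof.* A safe arm always pays $1/2$. A risky arm has mean $3/4$ and scale 1 for everyone, with one common standard normal shock.

The average of the agents' initial risky samples is normal with variance at least $\rho$. It is below $1/2$ with probability at least $\bar\Phi(1/(4\sqrt\rho))$. By (9), the safe arm is then the unique optimal policy in case 1.

In case 2, the safe arm is almost surely the only policy with zero estimated inequality.

In case 3, the first shock is, with constant probability, so negative that each agent prefers the risky arm with conditional probability at most $b/2$. By Markov's inequality, the risky arm then misses the quorum with probability at least $1/2$.

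Pulling the safe arm changes no estimate. In each case the rule therefore keeps pulling it and loses $1/4$ per round. The last claim is Theorem 2. ∎

Because the means are identical, this regret is lost expected reward for every agent. When $N=T$ is large, every agent is strictly better off under equal voice than under any of these rules.

## 6 Impossibility Results

Each term in Theorem 2 is necessary, though for a different class of algorithms.

**Theorem 4.** Fix $\rho\in(0,1)$ and let $2\le K\le\min\{N,T\}$. In the worst case over instances of shock level $\rho$:

1. every algorithm has $R(T)=\Omega(\sqrt{KT})$;
2. every algorithm that respects unanimity has $R(T)=\Omega\big(T(K/N)^\kappa/\ln N\big)$;
3. Algorithm 1 has $R(T)=\Omega\big(T(K/T)^\kappa/\ln T\big)$.

*Proof.* **Part 1** follows the standard two-instance argument [16, Chapter 15]. Give all agents the same means, unit scales and a common standard normal shock. Let $\delta=\sqrt{\rho K/(6T)}$.

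In the first instance, arm 1 has mean $\delta$ and the others have mean 0. Some arm $k\ne1$ has at most $1+T/(K-1)\le3T/K$ samples in expectation. In the second instance, raise its mean to $2\delta$. By data processing, each of its samples contributes at most $2\delta^2/\rho$ to the Kullback–Leibler divergence, so the total is at most 1.

The Bretagnolle–Huber inequality states that $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$. Let $A$ be the event that arm 1 is pulled in at most $T/2$ rounds. The two regrets then sum to at least $T\delta/(4e)$.

**An instance for parts 2 and 3.** Choose an integer $m\le N/(K-1)$ and a number $u\in(0,1)$, and put $\delta=1/(2\sqrt{\ln(e/u)})$. Form $K-1$ disjoint groups of $m$ agents. Arm $K$ always pays everyone $1/2$. Each arm $k<K$ always pays 0 outside group $k$. Inside group $k$, it has mean $1/2+\delta$, unit scale and a common standard normal shock.

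An attribution can place at most $p_k$ of group $k$'s mass on arm $k$, so

$$\ell(P)\ge\delta\sum_{k<K}(m/N-p_k)^+.\tag{10}$$

Let $J_k$ count the members of group $k$ whose initial sample of arm $k$ is at least $1/2$. Put $\kappa_0=(1-\rho)/\rho$. By (1), the initial shock is below $-\sqrt{2\kappa_0\ln(1/u)}-\delta/\sqrt\rho$ with probability $\Omega(\delta u^{\kappa_0})$. Given such a shock, each member is counted with probability at most $u$. Markov's inequality gives

$$\Pr(J_k<2mu)=\Omega(\delta u^{\kappa_0}).\tag{11}$$

**Part 2.** Take $u=1/(2m)$. On the event in (11), every agent estimates arm $k$ below arm $K$. An algorithm that respects unanimity never pulls it again. By (10),

$$R(T)=\Omega\Big(\delta^2\,T\,\frac{(K-1)m}N\,m^{-\kappa_0}\Big),\qquad\delta^2=\Omega(1/\ln N).$$

Take $m=1$ if $\rho\le1/2$, and $m=\lfloor N/(K-1)\rfloor$ otherwise.

**Part 3.** For $\rho\le1/2$ this follows from part 1. Otherwise take $m=\lfloor N/(K-1)\rfloor$ and $u=N/(8mT)$, so that $K/(16T)\le u\le1/4$.

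On the event in (11), the vote share of arm $k$ is below both $1/(4T)$ and $m/(2N)$ until its next pull. With conditional probability at least $3/4$, it is not pulled within $T$ rounds. By (10), $R(T)=\Omega(\delta^2Tu^\kappa)$, and here $\delta^2=\Omega(1/\ln T)$. ∎

The same construction shows that the term $KT/N$ in Theorem 1 is necessary for $K\le N$. Use groups of size one with Bernoulli$(3/4)$ rewards. Each arm $k<K$ is rejected forever with probability $1/4$, so respecting unanimity costs at least $(K-1)T/(16N)$.

Combining the upper and lower bounds gives the result announced in the abstract.

**Corollary 2.** Fix $\rho\in(0,1)$ and let $2\le K\le\min\{N,T\}$. Over instances of shock level $\rho$, the worst-case regret of Algorithm 1 is

$$\tilde\Theta\Big(\sqrt{KT}+T\big(K/\min\{N,T\}\big)^\kappa\Big).$$

Up to logarithmic factors, it is minimax optimal:

1. among algorithms that respect unanimity, if $\rho\le2/3$ or $N\le T$;
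2. among all algorithms, if $\rho\le2/3$ and $N\ge K(T/K)^{1/(2\kappa)}$.

If $\rho>2/3$ and $K$ is fixed, its worst-case regret exceeds $\sqrt T$ by a polynomial factor, however large $N$ is.

*Proof.* The rate follows from Theorems 2 and 4. The term $T(K/T)^\kappa$ is at most $T(K/N)^\kappa$ if $N\le T$. It is at most $\sqrt{KT}$ if $\kappa\ge1/2$, that is, if $\rho\le2/3$. The condition on $N$ in the second case also makes $T(K/N)^\kappa\le\sqrt{KT}$. The last claim is part 3 of Theorem 4. ∎

## 7 Discussion & Conclusions

### 7.1 Voice as a Source of Information

When means are known, procedural fairness is a constraint and cannot raise optimal welfare. When means must be learned and no exploration is imposed, the comparison can reverse. A welfare maximizer may discard an arm after one shared misfortune, while equal voice preserves the disagreement that leads to a second trial. Theorem 2 shows that this mechanism works for all preferences, and for every sincere coalition separately.

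### 7.2 The Price of Never Overruling

For fixed $N$, the worst-case regret of Algorithm 1 contains a term linear in $T$. Theorem 4 shows that this is the price of respecting unanimity. In the worst case over the Gaussian shock model, every algorithm that does so loses about $(K/N)^\kappa$ per round. A designer who finds this too costly must sometimes pull an arm that every agent considers worse.

### 7.3 Limits of the Results

The voters in our guarantees follow their sample means, and we do not analyze equilibria among far-sighted agents. The logarithmic factors in Theorem 2 are not optimized. The matching lower bounds for correlated noise concern the Gaussian shock model with one initial pull per arm, and do not cover the setting of Corollary 1. When $\rho>2/3$ and $N>T$, we have determined the regret of equal voice, but not the best regret compatible with unanimity. Giving small minorities more than their proportional share may do better there.
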